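\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\wm}{\widetilde m}
\newcommand{\wn}{\widetilde n}
\newcommand{\wN}{\widetilde N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Optimal permutation tests in group sequential designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permutation tests for group sequential designs keep every observation in the stage in which it was collected. We ask whether exactness requires this restriction, and what it costs. We construct an exact test that permutes across stages and prove that it is optimal in finite samples. Among all distribution-free tests with the same error spending, it maximizes the probability of rejection by every look, simultaneously for all normal shifts, binary odds ratios and other exponential tilts. Stopping for futility is allowed. The stage-wise test is optimal if the response distribution may drift between stages, but is strictly dominated for identically distributed continuous responses. Its loss is of first order when the allocation ratio changes, or when the stage sizes are fixed and the level tends to zero. Both tests control the Type I error rate under one-sided stochastic ordering. A studentized version of the new test is asymptotically equivalent to the classical test for arbitrary variances and allocation ratios, and in balanced designs it is the optimal test itself.
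\end{abstract}

\section{Introduction}

The critical values of a group sequential test are usually obtained from a normal approximation and an $\alpha$-spending function \citep{LD}. In small trials this approximation can be poor. \citet{Xu} therefore compute the critical values from the permutation distribution of the Welch statistic. Extending \citet{Janssen} and \citet{CR}, they show that for a constant allocation ratio their test is asymptotically equivalent to the classical one.

Their procedure permutes the observations separately within each stage. The responses also stay in their stages in \citet{Mehta}, \citet{PR} and \citet{Mathieu}. This looks unavoidable, because an interim decision is taken before the later data exist. However, it means conditioning on the pooled responses of each stage, which is more than is needed to eliminate an unknown response distribution. This raises two questions. Can an exact group sequential test permute across stages? If so, which exact test is best?

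With one stage, the best test is known. The permutation test based on the treatment total is uniformly most powerful among similar tests against exponential tilts \citep{LS}; for binary data it is the randomized Fisher test \citep{Tocher}. With several stages, the closest results are those of \citet{TF22,TF23}, who consider most powerful tests for a given $\alpha$-spending function in one-parameter models. \citet{BCS} give complete classes of sequential tests in parametric models, and \citet{Adusumilli} treats asymptotically optimal tests following a given sequential experiment. We know of no finite-sample optimality result for group sequential tests with an unknown response distribution. Applying the Neyman--Pearson lemma at each look is not enough, since competing tests reach that look on different sets of samples.

In this paper, we answer both questions. The proposed test permutes all available data and replays the earlier analyses on every permuted sample. We show that any group sequential test, exact or not, is dominated by a test of this form with the same null behaviour. A sequential version of the Lehmann--Stein theorem follows. The proof rests on an order-preserving recursion. A one-boundary recursion of this type is known for Brownian motion from the inverse first-passage problem \citep{KK}. Here it runs on nested permutation orbits, and a coupled pair of recursions handles two boundaries.

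Section \ref{sec-2} introduces the models. Section \ref{sec-3} defines the test and states its properties, and Section \ref{sec-4} quantifies the gain over stage-wise permutation. Section \ref{sec-5} concludes. The proofs are collected in the supplementary material below.

\section{Group sequential designs with an unknown response distribution}\label{sec-2}

Stage $k=1,\ldots,K$ provides $m_k\ge1$ treatment responses $X_i$ and $n_k\ge1$ control responses $Y_j$, all independent. The ratio $m_k/n_k$ may depend on $k$. Put $N_k=m_k+n_k$, and let a tilde denote a cumulative sum, as in $\wm_k=m_1+\cdots+m_k$. The vector $Z_{[k]}\in\mathbb R^{\wN_k}$ lists the data of the first $k$ stages, stage by stage. We write
\[
T_k=\sum_{i=1}^{\wm_k}X_i,\qquad t_k=T_k-T_{k-1},\qquad
S_k=\frac{\widehat\mu_{1,k}-\widehat\mu_{2,k}}{(\widehat\sigma^2_{1,k}/\wm_k+\widehat\sigma^2_{2,k}/\wn_k)^{1/2}},
\]
where $T_0=0$ and the sample means and variances are computed from $Z_{[k]}$. When $S_k$ is used, we assume $m_1,n_1\ge2$, allow the values $\pm\infty$ and set $0/0=0$.

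Let $U$ be uniform on $[0,1]$ and independent of the data. A \emph{test} is a sequence of measurable decisions $D_k=D_k(Z_{[k]},U)\in\{-1,0,1\}$ with $D_0=0$, such that $D_k=D_{k-1}$ whenever $D_{k-1}\ne0$. The value $1$ means that the null hypothesis has been rejected in favour of the treatment by look $k$. The value $-1$ means that the trial has stopped for futility or harm. The indicators of stopping at look $k$ are
\[
\varphi_k=\I\{D_{k-1}=0,\ D_k=1\},\qquad \chi_k=\I\{D_{k-1}=0,\ D_k=-1\}.
\]

Fix a $\sigma$-finite measure $\lambda$ on $\mathbb R$, such as Lebesgue measure or counting measure on $\{0,1\}$. For a distribution $F\ll\lambda$, let $dF_\theta(x)\propto e^{\theta x}dF(x)$ whenever this can be normalized. We consider two models.
\begin{itemize}
\item In $\mathcal P^c$, the control responses have an arbitrary common distribution $F\ll\lambda$, and the treatment responses have distribution $F_\theta$.
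\item In $\mathcal P^s\supset\mathcal P^c$, the distribution $F$ may depend on the stage, while $\theta$ does not.
\end{itemize}
The null laws are those with $\theta=0$. The alternatives include normal distributions with a common variance and different means, and any two Bernoulli, Poisson or exponential distributions.

Let $\alpha_k,\eta_k\ge0$ be constants with $\sum_k(\alpha_k+\eta_k)\le1$, and put $\alpha=\sum_k\alpha_k$. A test is \emph{exact} in a model if $E(\varphi_k)=\alpha_k$ and $E(\chi_k)=\eta_k$ for all $k$ and all null laws of that model. The one-sided design of \citet{Xu} has $\eta_k=0$, and a symmetric two-sided design has $\eta_k=\alpha_k$.

A test $D^*$ \emph{dominates} $D$ in a model if, for every $k$,
\begin{equation}\label{dom}
\pr(D_k^*=1)\ge\pr(D_k=1),\qquad \pr(D_k^*=-1)\le\pr(D_k=-1)
\end{equation}
under all laws with $\theta\ge0$, and the reverse inequalities hold under all laws with $\theta\le0$. The two tests then have the same null stopping probabilities. Without futility stopping, $D^*$ has at least the power of $D$ and a stochastically smaller or equal sample size for every $\theta>0$.

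\section{The cumulative permutation test}\label{sec-3}

Let $\Gamma_k^c$ be the group of all permutations of the $\wN_k$ coordinates, and let $\Gamma_k^s$ be the subgroup that preserves each stage. We call these schemes \emph{cumulative} and \emph{stage-wise}, and omit the superscript in statements that hold for both. For a function $h$ of $(Z_{[k]},U)$, define its permutation average
\[
\Pi_k[h](z)=\frac1{|\Gamma_k|}\sum_{\tau\in\Gamma_k}\int_0^1h(z^\tau,v)\,dv,\qquad z^\tau=(z_{\tau(1)},\ldots,z_{\tau(\wN_k)}).
\]
It is useful to let the spending depend on the blinded data. A \emph{spending system} consists of measurable $\Gamma_k$-invariant functions $\alpha_k,\eta_k\ge0$ of $Z_{[k]}$ such that
\[
s_k=\Pi_k[s_{k-1}]-\alpha_k-\eta_k\ge0\quad(k=1,\ldots,K),\qquad s_0=1.
\]
The constants of Section \ref{sec-2} are a special case.

To break ties, write $(w,v)\succ(x,u)$ if $w>x$, or if $w=x$ and $v>u$. Given statistics $W_k=W_k(Z_{[k]})$ and a spending system, the \emph{permutation test based on $W_k$} is defined recursively. Once the function $D_{k-1}$ has been constructed, put
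\begin{equation}\label{G}
G_k(x,u;z)=\Pi_k\big[\I\{D_{k-1}=0,\ (W_k,U)\succ(x,u)\}\big](z),\qquad p_k=G_k(W_k,U;Z_{[k]}).
\end{equation}
On the event $D_{k-1}=0$, set
\begin{equation}\label{rule}
D_k=\begin{cases}1&\text{if } p_k<\alpha_k,\\ -1&\text{if } p_k>\alpha_k+s_k,\\ 0&\text{otherwise.}\end{cases}
\end{equation}

With $\Gamma^s_k$, $W_k=S_k$, constant $\alpha_k$ and $\eta_k=0$, this is the test of \citet{Xu}, with spending at the planned information fractions and with ties randomized so that their boundary equations can be solved. With $\Gamma_k^c$, a permutation changes the pooled responses of the earlier stages. The function $D_{k-1}$ in (\ref{G}) then uses the critical values that \emph{the permuted sample} would have produced. The decisions actually taken are never revised.

Our first result shows that every test can be rearranged into a permutation test without loss.

\begin{theorem}\label{thm-1}
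Fix $\bullet\in\{c,s\}$ and use the groups $\Gamma_k^\bullet$. For any test $D$, the functions $\alpha_k=\Pi_k[\varphi_k]$ and $\eta_k=\Pi_k[\chi_k]$ form a spending system. The permutation test $D^*$ based on $T_k$ with this spending system dominates $D$ in $\mathcal P^\bullet$.
\end{theorem}

Nothing is assumed about $D$. It may be the classical test, its $t$-approximation, or the non-randomized test of \citet{Xu} with estimated information.

From now on the spending is constant, and $D^c$ and $D^s$ denote the cumulative and stage-wise permutation tests based on $T_k$.

\begin{theorem}\label{thm-2}
(i). For $\bullet\in\{c,s\}$, the test $D^\bullet$ is exact in $\mathcal P^\bullet$. It dominates in $\mathcal P^\bullet$ every test that is exact in $\mathcal P^\bullet$ with the same spending.

(ii). Suppose that $K\ge2$, all $\eta_k=0$, $\alpha\le1/2$, $\alpha_2>0$ and $\alpha_1+\alpha_2<m_1n_2/(N_1N_2)$. Consider a law in $\mathcal P^c$ with $\theta>0$ for which $F$ has a Lebesgue density that is positive on some interval. Then
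\[
\pr(D_k^c=1)>\pr(D_k^s=1),\qquad k=2,\ldots,K.
\]
\end{theorem}

The bound $m_1n_2/(N_1N_2)$ is $1/4$ for 1:1 allocation and $2/9$ for 2:1 allocation, so it does not restrict the usual levels. Every stage-wise permutation test, whatever its statistic, is exact in $\mathcal P^s$ and hence dominated by $D^s$. Under the conditions of (ii), $D^c$ is therefore strictly better than all of them from the second look onwards. On the other hand, $D^s$ cannot be improved if exactness under drift is required. For binary responses, part (i) gives the uniformly best sequential version of Fisher's test. At look $k$ it conditions only on the total number of successes so far.

A one-sided test should also keep its level when the treatment is harmful. For one stage this is well understood \citep[Section 5.9]{LR}; see also \citet{Caughey}. With several stages, changing one response changes which permutations were stopped earlier, and so affects all later critical values. Nevertheless, the following holds.

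\begin{theorem}\label{thm-3}
For $\bullet\in\{c,s\}$, the decision $D_k^\bullet$ is non-decreasing in each $X_i$ and in $U$, and non-increasing in each $Y_j$. In particular, let $X_i\sim F_1$ and $Y_j\sim F_2$, where $F_1$ is stochastically smaller than or equal to $F_2$. Then, for every $k$,
\[
\pr(D_k^\bullet=1)\le\alpha_1+\cdots+\alpha_k,\qquad \pr(D_k^\bullet=-1)\ge\eta_1+\cdots+\eta_k.
\]
Both inequalities are reversed if the stochastic order is reversed.
\end{theorem}

Thus both tests are unbiased, and their two-sided versions control directional errors. Setting $U=0$ gives a non-randomized one-sided test of level at most $\alpha$.

Next, we consider equal means with unequal variances. For the rest of this section, let $\eta_k=0$, $\alpha_k>0$ and $\alpha<1$. For information levels $0<\mathcal I_1<\cdots<\mathcal I_K$, let $V$ be the canonical centred normal vector, with $\mathrm{cov}(V_j,V_k)=(\mathcal I_j/\mathcal I_k)^{1/2}$ for $j\le k$. The classical critical values $c_k=c_k(\mathcal I)$ and powers $\pi_k$ are defined by
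\begin{align*}
\alpha_k&=\pr(V_j\le c_j\text{ for all }j<k,\ V_k>c_k),\\
\pi_k(\delta;\mathcal I)&=\pr(V_j+\delta\mathcal I_j^{1/2}>c_j\text{ for some }j\le k).
\end{align*}
The value $c_k$ is a continuous function of the ratios of $\mathcal I_1,\ldots,\mathcal I_k$. Let $\widehat c_k$ be its value at the levels $(\widehat\sigma^2_{1,k}/\wm_j+\widehat\sigma^2_{2,k}/\wn_j)^{-1}$, $j\le k$, where the variance estimates are replaced by $1$ if both vanish.

The classical test $D^{\rm cl}$ rejects at the first $k$ with $S_k>\widehat c_k$. Let $D^{\rm stud}$ be the cumulative permutation test based on $W_k=S_k-\widehat c_k$. Subtracting $\widehat c_k$, in the spirit of prepivoting \citep{Beran}, accounts for the dependence of the correlations on the variance ratio when the allocation changes. For a constant allocation ratio, $\widehat c_k$ is not random and can be omitted.

\begin{theorem}\label{thm-4}
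The test $D^{\rm stud}$ is exact in $\mathcal P^c$. Suppose that $K$ is fixed, $m_k/n\to a_k>0$ and $n_k/n\to b_k>0$ as $n\to\infty$. Let $X_i-\delta n^{-1/2}\sim F_1$ and $Y_j\sim F_2$, where $F_1,F_2$ have equal means and variances $\sigma_1^2,\sigma_2^2\in(0,\infty)$. Then
\[
\pr(D^{\rm stud}_k=D^{\rm cl}_k\text{ for all }k)\to1,\qquad \pr(D_k^{\rm stud}=1)\to\pi_k(\delta;\mathcal I^*),
\]
where $\mathcal I_k^*=(\sigma_1^2/\widetilde a_k+\sigma_2^2/\widetilde b_k)^{-1}$.
\end{theorem}

Suppose that $m_k=n_k$ for all $k$. Let $d=\widehat\mu_{1,k}-\widehat\mu_{2,k}$, and let $q$ be the sum of squares about the pooled mean. Then $S_k=d\{\wn_k(\wn_k-1)/(q-\wn_kd^2/2)\}^{1/2}$, which is strictly increasing in $T_k$ on each orbit. Hence $D^{\rm stud}=D^c$. In balanced designs, one test is therefore exact, optimal in finite samples, monotone, and asymptotically valid under unequal variances. For the same reason, the stage-wise studentized test equals $D^s$ in these designs.

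\begin{remark}\rm
The test $D^c$ can be computed from the recursion (\ref{rec}) below. For binary responses, look $k$ requires a table of $O(\wN_k^2)$ entries, each a sum of $O(m_kn_k)$ terms. For continuous responses, direct enumeration is exponential in the sample size.

The nesting can be avoided at the price of finite-sample optimality. Define $p_k'$ by (\ref{G}) with $W_k=S_k-\widehat c_k$ and with $D^{\rm cl}_{k-1}$ in place of $D_{k-1}$. Reject at the first $k$ for which $D^{\rm cl}_{k-1}=0$ and $p'_k<\alpha_k$. This event has permutation probability at most $\alpha_k$, so the level is at most $\alpha$ when $F_1=F_2$. The limits in Theorem \ref{thm-4} remain true, by the same proof without the induction.
\end{remark}

\section{Comparison with stage-wise permutation}\label{sec-4}

All comparisons in this section are analytical and have $\eta_k=0$. For a fixed number of large stages and a constant allocation ratio, both studentized tests are asymptotically equivalent to the classical test, so the gain vanishes. We describe three situations in which it does not.

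The first is a very small trial with a large effect. Call a sample separated if every $X_i$ exceeds every $Y_j$. Let $B_k$ be the number of treatment assignments generated by $\Gamma_k$, so that $B_k^c=\binom{\wN_k}{\wm_k}$ and $B_k^s=\prod_{j\le k}\binom{N_j}{m_j}$. For a separated sample, a fraction $1/B_k$ of the permutations attains the observed $T_k$, and these permuted samples are again separated. By induction in (\ref{G}) and (\ref{rule}), such a sample is rejected by look $k$ with probability $\min(1,\sum_{j\le k}\alpha_jB_j)$. This is the limiting power for a large normal shift; see Table \ref{tab}. At these sample sizes both tests rely on randomization.

\begin{table}[ht]
\centering
\caption{Limiting power for a large normal shift, with $\alpha_k=0.025/K$}\label{tab}
\begin{tabular}{cccc}
\toprule
$(m_k,n_k)$&$K$&Best stage-wise test&Cumulative test\\
\midrule
$(1,1)$&5&0.310&1.000\\
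$(2,1)$&3&0.325&0.850\\
$(2,2)$&2&0.525&0.950\\
\bottomrule
\end{tabular}
\end{table}

The other two situations are a changing allocation ratio and a small level. We write $\KL$ for the Kullback--Leibler divergence.

\begin{theorem}\label{thm-5}
(i). Let $\lambda$ be Lebesgue measure, $\alpha_k>0$ and $\alpha<1$. Let $X_i\sim N(\mu+\delta,\sigma^2)$ and $Y_j\sim N(\mu,\sigma^2)$ with $\delta>0$. Every test that is exact in $\mathcal P^s$ satisfies
\[
\pr(D_k=1)\le\pi_k(\delta;\mathcal I^s),\qquad \mathcal I_k^s=\frac1{\sigma^2}\sum_{j\le k}\frac{m_jn_j}{N_j}.
\]

(ii). Let $K=\infty$, $(m_k,n_k)=(m_1,n_1)$ and $\alpha_k=\alpha/\{k(k+1)\}$. Consider a law in $\mathcal P^c$ with $\theta>0$ and $F$ non-degenerate. Let $P$ be the law of one stage, $\overline P$ its average over all permutations, and $H=(m_1F_\theta+n_1F)/N_1$. The look $\kappa^\bullet$ at which $D^\bullet$ rejects satisfies $\kappa^\bullet/\log(1/\alpha)\to1/\rho^\bullet$ in probability as $\alpha\to0$, where
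\[
\rho^c=\KL(P\,\|\,H^{\otimes N_1})>\rho^s=\KL(P\,\|\,\overline P)>0.
\]
\end{theorem}

By Theorem \ref{thm-4}, the cumulative studentized test asymptotically attains the full information $\mathcal I_k=\wm_k\wn_k/(\wN_k\sigma^2)$. The information lost in (i) is
\[
\mathcal I_k-\mathcal I_k^s=\frac1{\sigma^2}\sum_{j\le k}N_j\left(\frac{m_j}{N_j}-\frac{\wm_k}{\wN_k}\right)^2.
\]
It is zero at all looks if and only if the allocation ratio is constant, as assumed by \citet{Xu}. Two equally large stages with ratios 1:2 and 2:1 lose one ninth of the final information. With ratios 1:3 and 3:1 they lose one quarter.

For $m_1=n_1=1$, the constants in (ii) are known as the optimal growth rates of betting tests for independent and for exchangeable pairs \citep{Ramdas}. Part (ii) shows that they also govern exact error spending. For success probabilities $0.8$ and $0.2$, we have $\rho^c=0.385$ and $\rho^s=0.319$, so stage-wise permutation asymptotically needs $21\%$ more patients.

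\section{Concluding remarks}\label{sec-5}

Interim analyses do not force a permutation test to keep observations in their stages. What stage-wise permutation buys is exactness when the response distribution drifts, and for that purpose $D^s$ is optimal. In the model with identically distributed responses, the optimal test permutes across stages. It should not be used when time trends are a concern.

Two problems remain open. The first is an efficient algorithm for $D^c$ with continuous responses and many stages. The second concerns unbalanced designs, where Theorems \ref{thm-2} and \ref{thm-3} apply to the unstudentized test and Theorem \ref{thm-4} to the studentized one. It would be useful to know how much finite-sample power robustness to unequal variances must cost there.

\section*{Supplementary material: The proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

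We regard $\Gamma_{k-1}$ as the subgroup of $\Gamma_k$ that fixes the coordinates of stage $k$, and let $\Pi_0$ be integration over $U$. Then
\begin{equation}\label{tower}
\Pi_k=\Pi_k\Pi_{k-1}.
\end{equation}
Also, $E(h)=E(\Pi_k[h])$ whenever the law of $Z_{[k]}$ is $\Gamma_k$-invariant. This holds for $\Gamma^\bullet_k$ under every null law of $\mathcal P^\bullet$. All exactness claims therefore follow from the next lemma.

\begin{lemma}\label{lem-1}
The test (\ref{G})--(\ref{rule}) satisfies $\Pi_k[\varphi_k]=\alpha_k$, $\Pi_k[\chi_k]=\eta_k$ and $\Pi_k[\I\{D_k=0\}]=s_k$. Moreover, for every $y=(x,u)$,
\begin{align*}
\Pi_k[\I\{D_{k-1}=0,\ D_k=1,\ (W_k,U)\succ y\}]&=\min\{G_k(y),\alpha_k\},\\
\Pi_k[\I\{D_{k-1}=0,\ D_k\ge0,\ (W_k,U)\succ y\}]&=\min\{G_k(y),\alpha_k+s_k\}.
\end{align*}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem-1}.}
We use induction on $k$. Fix $z$. The functions $G_k,\alpha_k,\eta_k,s_k$ are the same at all points of its orbit. Define the measure
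\[
\nu(A)=\Pi_k[\I\{D_{k-1}=0,\ (W_k,U)\in A\}](z).
\]
By (\ref{tower}) and the induction hypothesis, its total mass is $\Pi_k[s_{k-1}]=\alpha_k+s_k+\eta_k$. It has no atoms and is carried by finitely many segments $\{w\}\times[0,1]$, and $G_k$ is its upper tail function for the order $\succ$. By the probability integral transform, the image of $\nu$ under $G_k$ is Lebesgue measure on $[0,\alpha_k+s_k+\eta_k]$. In addition, $\{y':y'\succ y\}$ and $\{y':G_k(y')<G_k(y)\}$ differ by a $\nu$-null set. All assertions now follow from (\ref{rule}).\done

For a function $h(x,u;z_{[k-1]})$, define the order-preserving linear operator
\[
(M_kh)(x,u;z)=\frac1{|\Gamma_k|}\sum_{\tau\in\Gamma_k}h\big(x-t_k(z^\tau),u;(z^\tau)_{[k-1]}\big).
\]
For any event $A$ determined by $(Z_{[k-1]},U)$, equation (\ref{tower}) and $T_k=T_{k-1}+t_k$ give
\begin{equation}\label{step}
\Pi_k[\I\{A,\ (T_k,U)\succ\cdot\}]=M_k\,\Pi_{k-1}[\I\{A,\ (T_{k-1},U)\succ\cdot\}].
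\end{equation}
For the permutation test based on $T_k$, put $C_k(y)=\Pi_k[\I\{D_k=0,\ (T_k,U)\succ y\}]$. By (\ref{step}) and Lemma \ref{lem-1},
\begin{equation}\label{rec}
G_k=M_kC_{k-1},\qquad C_k=\min\{(G_k-\alpha_k)_+,\,s_k\},
\end{equation}
starting from $C_0(x,u)=\I\{x<0\}+(1-u)\I\{x=0\}$.

\medskip
\noindent\textit{Proof of Theorem \ref{thm-1}.}
Induction with (\ref{tower}) gives $s_k=\Pi_k[\I\{D_k=0\}]\ge0$, so we have a spending system. By Lemma \ref{lem-1} and (\ref{tower}),
\begin{equation}\label{mass}
\Pi_k[\I\{D_k^*=d\}]=\Pi_k[\I\{D_k=d\}],\qquad d=-1,0,1.
\end{equation}
This settles the case $\theta=0$. Define
\begin{align*}
R_k(y)&=\Pi_k[\I\{D_k=1,\ (T_k,U)\succ y\}],\\
Q_k(y)&=\Pi_k[\I\{D_k\ge0,\ (T_k,U)\succ y\}],
\end{align*}
and define $R_k^*,Q_k^*$ in the same way from $D^*$. In these definitions $T_k$ continues to accumulate after the trial has stopped.

Consider the samples with $(T_k,U)\succ y$. By (\ref{step}), those with $D_{k-1}=1$ have permutation probability $M_kR_{k-1}$, and those with $D_{k-1}=0$ have permutation probability $M_kQ_{k-1}-M_kR_{k-1}$. Among the latter, the part with $D_k=1$ has probability at most $\alpha_k$, and the part with $D_k\ge0$ has probability at most $\alpha_k+s_k$. Hence
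\begin{equation}\label{pair}
\begin{aligned}
R_k&\le\min\{M_kQ_{k-1},\ M_kR_{k-1}+\alpha_k\},\\
Q_k&\le\min\{M_kQ_{k-1},\ M_kR_{k-1}+\alpha_k+s_k\}.
\end{aligned}
\end{equation}
By Lemma \ref{lem-1}, both relations are equalities for $D^*$. Their right-hand sides are non-decreasing in $R_{k-1}$ and $Q_{k-1}$, and $(R_0,Q_0)=(R_0^*,Q_0^*)$. By induction,
\begin{equation}\label{order}
R_k\le R_k^*,\qquad Q_k\le Q_k^*
\end{equation}
at every argument.

Now take a law with $\theta\ne0$, and let $E_0$ refer to the null law with the same control distributions. The likelihood ratio of $Z_{[k]}$ is $\ell_ke^{\theta T_k}$ for a constant $\ell_k>0$. Thus $\pr(D_k=1)=\ell_kE_0(\Pi_k[e^{\theta T_k}\I\{D_k=1\}])$. We have
\[
e^{\theta t}=\int\theta e^{\theta x}\,\I\{t>x\}\,dx\quad(\theta>0),\qquad
e^{\theta t}=\int|\theta|e^{\theta x}\,(1-\I\{t>x\})\,dx\quad(\theta<0).
\]
Moreover, $(T_k,U)\succ(x,1)$ if and only if $T_k>x$. Tonelli's theorem and (\ref{mass}) therefore give, for either sign of $\theta$,
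\begin{equation}\label{power}
\pr(D_k^*=1)-\pr(D_k=1)=\ell_k\,\theta\,E_0\int e^{\theta x}(R_k^*-R_k)(x,1;Z_{[k]})\,dx.
\end{equation}
The same formula holds for $\pr(D_k^*\ge0)-\pr(D_k\ge0)$ with $Q$ in place of $R$. By (\ref{order}), both differences are non-negative for $\theta>0$ and non-positive for $\theta<0$.\done

\noindent\textit{Proof of Theorem \ref{thm-2}.}
For the first part, let $D$ be exact in $\mathcal P^\bullet$. Let $h$ be $\Pi_k[\varphi_k]-\alpha_k$ or $\Pi_k[\chi_k]-\eta_k$. Then $h$ is bounded and $\Gamma_k$-invariant, and it has mean zero under every null law.

We recall the usual completeness argument. For $\bullet=c$, put $N=\wN_k$ and take distributions $H_1,\ldots,H_N\ll\lambda$. The homogeneous polynomial $\int h\,d(\sum_iw_iH_i)^{\otimes N}$ vanishes for all positive $w_i$. Its coefficient of $w_1\cdots w_N$ is $N!\int h\,dH_1\cdots dH_N$, which is thus zero. So $h$ integrates to zero over all products of sets of finite $\lambda$-measure, and $h=0$ almost everywhere. For $\bullet=s$, the same argument applies with a separate set of weights for each stage.

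The spending system of Theorem \ref{thm-1} therefore equals the given constants almost everywhere. The construction of $D_k^*$ at $z$ uses the spending functions only at initial segments of the finitely many permutations of $z$. Hence $D^*=D^\bullet$ almost everywhere, and Theorem \ref{thm-1} proves (i).

For the second part, apply the proof of Theorem \ref{thm-1} with the groups $\Gamma^c_k$ and $D=D^s$. Since $\Pi_k^c=\Pi_k^c\Pi_k^s$, we have $D^*=D^c$. Fix $u=1$ and drop it from the notation. There is no futility stopping, so
\[
\Delta_k(x;z):=(R_k^*-R_k)(x;z)=\Pi_k^c[\I\{D_k^s=0,\ T_k>x\}](z)-C_k^c(x;z)\ge0,
\]
and (\ref{rec}) reduces to $C_k=(G_k-\alpha_k)_+$. We show by induction on $k\ge2$ that $\Delta_k>0$ on a non-empty open set of points $(x,z)$.

Since $D_1^c=D_1^s$, we have $G_2^c=\Pi_2^c[G_2^s]$, and so
\[
\Delta_2=\Pi_2^c[(G_2^s-\alpha_2)_+]-(\Pi_2^c[G_2^s]-\alpha_2)_+.
\]
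This is positive if $G_2^s(x;\cdot)-\alpha_2$ takes both signs on the $\Gamma_2^c$-orbit of $z$. Let all first-stage coordinates of $z$ be close to $0$, all second-stage coordinates close to $1$, and $x$ close to $m_2+1/2$. Every stage-wise permutation of $z$ has $T_2$ close to $m_2$, so $G_2^s(x;z)=0<\alpha_2$.

Now obtain $z'$ by exchanging one coordinate of the first stage with one of the second. With probability $m_1n_2/(N_1N_2)$, a stage-wise permutation of $z'$ assigns the exceptional first-stage value to treatment and the exceptional second-stage value to control. In that case $T_2$ is close to $m_2+1$. Hence $G_2^s(x;z')\ge m_1n_2/(N_1N_2)-\alpha_1>\alpha_2$. This proves the claim for $k=2$.

Let $k\ge3$. At look $k$, the test $D^s$ rejects with permutation probability $\alpha_k$. So at any point where $G_k^c(x;z)\ge\alpha_k$, equation (\ref{step}) yields
\begin{equation}\label{prop}
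\Delta_k(x;z)\ge(M_k^c\Delta_{k-1})(x;z)\ge|\Gamma_k^c|^{-1}\Delta_{k-1}\big(x-t_k(z);z_{[k-1]}\big).
\end{equation}
Let $(x',z_{[k-1]})$ range over a bounded open set on which $\Delta_{k-1}>0$. Let the new treatment values range over $(-L-1,-L)$ and the new control values over $(L,L+1)$, and put $x=x'+t_k(z)$. This defines an open set of points $(x,z)$ on which $x=-m_kL+O(1)$.

For large $L$, a permuted sample can have $T_k\le x$ only if all values near $-L$ go to treatment and all values near $L$ go to control. This has probability at most $\wm_k\wn_k/\{\wN_k(\wN_k-1)\}\le1/3$. Therefore $G_k^c(x;z)\ge2/3-\sum_{j<k}\alpha_j\ge\alpha_k$, and (\ref{prop}) completes the induction.

Both tests are unchanged when the map $v\mapsto av+b$, $a>0$, is applied to all responses. Hence $\Delta_k(ax+b\wm_k;az+b)=\Delta_k(x;z)$. We can thus choose the open set so that all coordinates of $z$ lie in an interval where $F$ has a positive density. The right-hand side of (\ref{power}) is then strictly positive.\done

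\noindent\textit{Proof of Theorem \ref{thm-3}.}
Let $e_i$ be the $i$th unit vector. Let $\mathcal M$ be the class of functions $h(x,u;z)$ that are non-increasing in $x$ and satisfy
\begin{equation}\label{mono}
h(x+d,u;z+de_i)\le h(x,u;z)\le h(x,u;z+de_i)
\end{equation}
for all coordinates $i$ and all $d\ge0$. It contains $C_0$, and it is closed under averages and under composition with a non-decreasing function.

It is also preserved by $M_k$. To see this, fix $\tau$ and $i$, and consider the term $h(x-t_k(z^\tau),u;(z^\tau)_{[k-1]})$. If $\tau$ puts $z_i$ in an earlier stage, (\ref{mono}) is inherited from $h$. If $\tau$ puts $z_i$ in the treatment arm of stage $k$, then $t_k(z^\tau)$ increases by $d$. The first relation in (\ref{mono}) is then an equality, and the second follows from monotonicity in $x$. If $\tau$ puts $z_i$ in the control arm of stage $k$, the second relation is an equality, and the first follows from monotonicity in $x$.

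By (\ref{rec}), $G_k\in\mathcal M$ for all $k$. Increasing a treatment response by $d$ increases $T_k$ by $d$, whereas increasing a control response leaves $T_k$ unchanged. So every $p_k$ is non-increasing in each $X_i$ and non-decreasing in each $Y_j$. By (\ref{G}), it is also non-increasing in $U$.

Let $d_j\in\{-1,0,1\}$ be the right-hand side of (\ref{rule}) at look $j$, which is non-increasing in $p_j$. Then $D_k$ is the first non-zero entry of $(d_1,\ldots,d_k)$, or $0$ if there is none. This is a non-decreasing function of $(d_1,\ldots,d_k)$, which proves the monotonicity.

Finally, couple $X_i\sim F_1$ with $X_i'\sim F_2$ so that $X_i\le X_i'$, independently over $i$. By Lemma \ref{lem-1}, the test applied to the $X_i'$ and $Y_j$ has the nominal stopping probabilities. Monotonicity gives the stated inequalities, and the reverse case is symmetric.\done

\noindent\textit{Proof of Theorem \ref{thm-4}.}
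Exactness follows from Lemma \ref{lem-1}. Call a deterministic sequence $z_n\in\mathbb R^{\wN_k}$ \emph{regular} if its empirical distribution converges weakly, together with its second moment, to a law $H$ with variance $\sigma_H^2\in(0,\infty)$. Its squared coordinates are then uniformly integrable.

We use the following case of the combinatorial central limit theorem \citep[Theorem 4.1]{Hajek}. Let $z_n$ be regular and $\tau$ uniform on $\Gamma_k^c$. If $\sum_iw_{ni}=0$, $\max_iw_{ni}^2=O(1/n)$ and $\sum_iw_{ni}^2\to v$, then $\sum_iw_{ni}z_{n,\tau(i)}$ converges in distribution to $N(0,v\sigma_H^2)$.

Put $J_j=(1/\widetilde a_j+1/\widetilde b_j)^{-1}$. Let $V$ be the canonical normal vector for the levels $J$, and define
\[
g_k(x)=\pr\{V_j\le c_j(J)\text{ for all }j<k,\ V_k>c_k(J)+x\}.
\]
This function is continuous and strictly decreasing, and $g_k(0)=\alpha_k$. We prove by induction on $k$ that, for every regular sequence and every $x$,
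\begin{equation}\label{Glim}
\sup_u|G_k(x,u;z_n)-g_k(x)|\to0.
\end{equation}

Each arm of $(z_n^\tau)_{[j]}$, $j\le k$, is a simple random sample of size of order $n$ from $z_n$. Its empirical distribution and second moment converge in probability to those of $H$, by Chebyshev's inequality for bounded functions and by uniform integrability. Thus all variance estimates tend to $\sigma_H^2$, and $\widehat c_j\to c_j(J)$, in probability.

The coefficient vectors of the mean differences at looks $i\le j$ each sum to zero, and their inner product is $1/\wm_j+1/\wn_j$. H\'ajek's theorem, the Cram\'er--Wold device and Slutsky's theorem give
\begin{equation}\label{Wlim}
\big(W_j((z_n^\tau)_{[j]})\big)_{j\le k}\overset{d}{\to}\big(V_j-c_j(J)\big)_{j\le k}.
\end{equation}

Let $j<k$ and $\varepsilon>0$. Every subsequence has a further subsequence along which $(z_n^\tau)_{[j]}$ is almost surely regular. By the induction hypothesis, $G_j(\pm\varepsilon,u;(z_n^\tau)_{[j]})\to g_j(\pm\varepsilon)$ in probability, uniformly in $u$. Since $g_j(\varepsilon)<\alpha_j<g_j(-\varepsilon)$, with probability tending to one,
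\begin{equation}\label{sign}
W_j>\varepsilon\ \text{ implies }\ p_j<\alpha_j,\qquad W_j<-\varepsilon\ \text{ implies }\ p_j>\alpha_j.
\end{equation}
The limit in (\ref{Wlim}) has a density. Letting $\varepsilon\to0$, we see that for the permuted sample the events $\{D_{k-1}=0\}$ and $\{W_j\le0\text{ for all }j<k\}$ differ by an event of vanishing probability. Together with (\ref{Wlim}), this proves (\ref{Glim}).

By the strong law of large numbers, the observed sequence $Z_{[j]}$ is almost surely regular, with limit $(\widetilde a_jF_1+\widetilde b_jF_2)/(\widetilde a_j+\widetilde b_j)$. Hence (\ref{sign}) also holds for the observed data, for all $j\le K$. By the ordinary central limit theorem, $(S_j)$ converges in distribution to the canonical normal vector for the levels $\mathcal I^*$, shifted by $\delta(\mathcal I_j^*)^{1/2}$. Also $\widehat c_j\to c_j(\mathcal I^*)$. So $(W_j)$ has a limit with a density, and letting $\varepsilon\to0$ in (\ref{sign}) proves both limits.\done

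\noindent\textit{Proof of Theorem \ref{thm-5}.}
For the first part, let $\pr_0$ be the null law in $\mathcal P^s$ under which all responses of stage $j$ are $N(\mu+\delta m_j/N_j,\sigma^2)$. Let $\xi_j$ be $m_jn_j/N_j$ times the difference of the two arm means within stage $j$, and put $L_k=\xi_1+\cdots+\xi_k$. The likelihood ratio of the alternative to $\pr_0$ is proportional to $\exp(\delta L_k/\sigma^2)$. Under $\pr_0$, $\xi_k$ is $N(0,\sigma^2m_kn_k/N_k)$ and is independent of $(Z_{[k-1]},U)$.

For an exact test, the function $h_k(x)=\pr_0(D_k=0,\ L_k>x)$ therefore satisfies
\[
h_k(x)\ge\big(E_0\{h_{k-1}(x-\xi_k)\}-\alpha_k\big)_+.
\]
Equality holds for the test that rejects at the first $k$ with $L_k>\sigma^2(\mathcal I_k^s)^{1/2}c_k(\mathcal I^s)$. By induction, this test minimizes $h_k$ pointwise. Under the alternative, $\pr(D_k=0)$ is a fixed positive multiple of $\int e^{\delta x/\sigma^2}h_k(x)\,dx$, so this test minimizes it as well. Its power by look $k$ is $\pi_k(\delta;\mathcal I^s)$.

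For the second part, let $P_k=P^{\otimes k}$ and let $\overline P_k$ be its average over $\Gamma_k$. Then
\[
\Lambda_k:=dP_k/d\overline P_k=e^{\theta T_k}/\Pi_k[e^{\theta T_k}].
\]
Markov's inequality on the orbit gives $p_k\le1/\Lambda_k$. Lemma \ref{lem-1} shows that rejection by look $k$ has probability at most $\alpha$ under $\overline P_k$. Hence, for every $L>0$,
\begin{equation}\label{times}
\pr(\kappa>k)\le\pr(\Lambda_k\le1/\alpha_k),\qquad \pr(\kappa\le k)\le\pr(\Lambda_k>L)+L\alpha.
\end{equation}

We claim that $k^{-1}\log\Lambda_k\to\rho^\bullet$ in probability. For $\bullet=s$, $\Lambda_k$ is a product over the stages, and the claim is the law of large numbers. For $\bullet=c$, put $r_k=d\overline P_k/dH^{\otimes kN_1}$. Generate $H^{\otimes kN_1}$ by choosing $F_\theta$ or $F$ independently for each coordinate. Then $\overline P_k$ is the conditional law given that $F_\theta$ is chosen exactly $km_1$ times. This count is the mode of the binomial distribution, so $r_k\le kN_1+1$. Since $r_k$ is symmetric, we also have $P_k(r_k<\varepsilon)=\overline P_k(r_k<\varepsilon)\le\varepsilon$. Therefore
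\[
\log\Lambda_k=\log(dP_k/dH^{\otimes kN_1})+O_p(\log k),
\]
and the law of large numbers applies again. In both cases the one-stage likelihood ratio is bounded above, so its logarithm is $P$-integrable.

Fix $\varepsilon\in(0,1)$. In the first bound of (\ref{times}), take $k=\lceil(1+\varepsilon)\log(1/\alpha)/\rho^\bullet\rceil$. In the second, take $k=\lfloor(1-\varepsilon)\log(1/\alpha)/\rho^\bullet\rfloor$ and $L=\alpha^{-1+\varepsilon/2}$. Both bounds tend to zero, which proves the limit.

Finally, $\rho^s>0$ because $P\ne\overline P$, and the symmetry of $r_1$ gives $\rho^c-\rho^s=\KL(\overline P\,\|\,H^{\otimes N_1})$. Choose a set $A$ with $F_\theta(A)\ne F(A)$. By strict concavity of $p(1-p)$, the number of responses in $A$ has a smaller variance under $\overline P$ than under $H^{\otimes N_1}$. The two laws therefore differ, and $\rho^c>\rho^s$.\done

\end{document}
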